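# A Direct Proof That Perturbed Gradient Descent Is Small-Disturbance Input-to-State Stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Jiang, Sontag and Braatz proved that gradient descent is small-disturbance input-to-state stable (ISS) when the objective is coercive, has a Lipschitz gradient on each sublevel set, and satisfies a nonlinear Polyak–Łojasiewicz (PL) condition. This note gives a short, self-contained proof. The key is to apply the PL condition at the end of a step as well as at its start. This yields a one-step inequality valid in every state, and summing it gives the ISS estimate. No Lyapunov characterization or rescaling of a Lyapunov function is needed. The disturbance bound, the gain and the transient term are all explicit. The result is applied to policy gradient for the linear quadratic regulator (LQR).

## 1 Introduction

A gradient computed from data or in finite precision carries an error, and one wants to know how far such errors can drive a descent method from the optimum. Input-to-state stability answers this by bounding the optimality gap in terms of a decaying transient and a function of the error size. Small-disturbance ISS asks for such a bound from every initial point, but only for errors below a fixed threshold.

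Several results of this kind are known. Stonyakin, Kuruzov and Polyak [5] treat additive errors under the classical PL condition, and Abdelgalil and Poveda [4, Section 4.1] prove ISS under a generalized one. Both assume a globally Lipschitz gradient. On open domains, Sontag [3] proves ISS for gradient flows and for steepest descent with line search, when the PL comparison function is unbounded. Cui, Jiang and Sontag [2] allow a bounded comparison function and obtain small-disturbance ISS for gradient flows. The discrete-time counterpart is the main theorem of Cui, Jiang, Sontag and Braatz [1, Theorem 4.1].

The proof in [1], the only one we know in this generality, first shows that the objective decreases when the error is small relative to the gradient. It then appeals to a Lyapunov theorem [1, Theorem 3.1]. That theorem constructs a gain by maximizing over compact sets, establishes an invariant set, and invokes a comparison lemma of Jiang and Wang [6]. It also requires an unbounded decrease rate, so a further reduction [1, Remark 3.1] is needed before it applies.

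We replace these steps with one observation. If the gradient is comparable to the error, then the step is short, so the gradient is still comparable to the error after the step. The PL condition *at the new point* then bounds the new optimality gap. The resulting proof has three features. First, it uses only elementary calculus and a telescoping sum. Second, it gives formulas for all the comparison functions. Third, it shows that the iterates stay in the domain even when the error dominates the gradient, a property that the Lyapunov theorem assumes of the update map.

The other ingredients are known. The segment argument in the descent case comes from [1]; see [9] for exact gradients. The completed square and the alternative between descent and a small gradient appear in [5, Section 2.1], where the algorithm is stopped once the gradient is small. Grüne and Kellett [7] pair a decrease condition with a bound on the complementary region in order to treat discontinuous systems. The telescoping sum is classical [8, Section 1.2.3].

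Section 2 fixes notation. Section 3 recalls the stability notion and carries out the summation. Section 4 proves the theorem, Section 5 applies it to LQR, and Section 6 concludes.

## 2 Notations and Facts

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|e\|_\infty=\sup_{k\ge0}\|e(k)\|$, and $\mathrm{Id}$ for the identity function.

A function on $[0,d)$ is of class $\mathcal K_{[0,d)}$ if it is continuous, strictly increasing and zero at zero. For $d=\infty$ the class is denoted by $\mathcal K$, and its unbounded members form $\mathcal K_\infty$. A function $\beta(r,t)$ is of class $\mathcal{KL}$ if it is of class $\mathcal K$ in $r$ and decreases to zero as $t\to\infty$.

If $\nabla\mathcal J$ is $L$-Lipschitz on the segment from $z$ to $z-\tau v$, then integrating $-\langle\nabla\mathcal J(z-sv),v\rangle$ over $s\in[0,\tau]$ gives the usual descent inequality
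$$
\mathcal J(z-\tau v)\le \mathcal J(z)-\tau\langle\nabla\mathcal J(z),v\rangle+\tfrac12L\tau^2\|v\|^2. \tag{1}
$$

## 3 Small-Disturbance Input-to-State Stability

Let $\mathcal Z\subset\mathbb R^n$ be open and let $z^*\in\mathcal Z$.

**Definition 3.1 ([3]).** A *size function* for $(\mathcal Z,z^*)$ is a continuous function $\mathcal V:\mathcal Z\to[0,\infty)$ that vanishes exactly at $z^*$ and tends to infinity as $z\to\partial\mathcal Z$ or $\|z\|\to\infty$.

The sublevel sets of a size function are bounded and have no limit points on $\partial\mathcal Z$. They are therefore compact.

**Definition 3.2 ([1, 2]).** A discrete-time system with state $z(k)$ and input $e(k)$ is *small-disturbance ISS* if there are a size function $\mathcal V$, a bound $d\in(0,\infty]$, and functions $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_{[0,d)}$ with the following property. Whenever $z(0)\in\mathcal Z$ and $\|e\|_\infty<d$, the state stays in $\mathcal Z$ and
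$$
\mathcal V(z(k))\le\beta(\mathcal V(z(0)),k)+\gamma(\|e\|_\infty),\qquad k\ge0 .
$$
The system is *ISS* if one can take $d=\infty$.

The transient term will come from the following summation.

**Lemma 3.1.** *Let $\sigma\in\mathcal K$ and $\beta(\cdot,t)=(\mathrm{Id}+t\sigma)^{-1}$. Then $\beta\in\mathcal{KL}$. If nonnegative numbers $V_j,\eta_j,b$ satisfy*
$$
V_{j+1}\le\max\{V_j-\eta_j\sigma(V_j),\,b\},\qquad j\ge0,
$$
*then $V_k\le\max\{\beta(V_0,t_k),\,b\}$, where $t_k=\sum_{j<k}\eta_j$.*

**Proof.** The function $\mathrm{Id}+t\sigma$ is of class $\mathcal K_\infty$ and increases with $t$, and $t\sigma(\beta(r,t))\le r$. Hence $\beta\in\mathcal{KL}$.

If $V_{j+1}>b$, then $V_j\ge V_{j+1}+\eta_j\sigma(V_j)>b$. So if $V_k>b$, this inequality holds for every $j<k$, and in particular $V_j\ge V_k$. Summing gives $V_0\ge V_k+t_k\sigma(V_k)$, that is, $V_k\le\beta(V_0,t_k)$. $\square$

## 4 Robustness Analysis of Perturbed Gradient Descent

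Let $\mathcal J:\mathcal Z\to\mathbb R$ be continuously differentiable with minimizer $z^*$. Write
$$
\mathcal J^*=\mathcal J(z^*),\qquad \mathcal V=\mathcal J-\mathcal J^*,\qquad \mathcal Z(h)=\{z\in\mathcal Z:\mathcal J(z)\le h\}.
$$

**Definition 4.1 ([1]).** The function $\mathcal J$ is a *proper objective function* if

1. $\mathcal V$ is a size function for $(\mathcal Z,z^*)$;
2. for each $h\ge\mathcal J^*$, the gradient $\nabla\mathcal J$ is Lipschitz on $\mathcal Z(h)$ with a constant $L(h)>0$;
3. $\|\nabla\mathcal J(z)\|\ge\alpha(\mathcal V(z))$ on $\mathcal Z$ for some $\alpha\in\mathcal K$ (the $\mathcal K$-PL condition).

Perturbed gradient descent is the iteration
$$
z(k+1)=z(k)-\eta(k)\big(\nabla\mathcal J(z(k))+e(k)\big), \tag{2}
$$
with step sizes $\eta(k)\in(0,\eta_{\max}]$ that may depend on time and on the state in any way. Here $\eta_{\max}$ is an arbitrary finite constant. It is implicit in [1], as Remark 4.1 explains.

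**Theorem 4.1.** *If $\mathcal J$ is a proper objective function and*
$$
0<\eta_{\min}\le\eta(k)\le 1/L(\mathcal J(z(k))),
$$
*then system (2) is small-disturbance ISS. More precisely, fix any $h_0>\mathcal J^*$ and put*
$$
C=2+3\eta_{\max}L(h_0),\qquad d=\alpha(h_0-\mathcal J^*)/C,
$$
$$
\gamma(r)=\alpha^{-1}(Cr),\qquad \sigma(r)=\tfrac38\alpha(r)^2,\qquad \beta(\cdot,t)=(\mathrm{Id}+t\sigma)^{-1}.
$$
*If $z(0)\in\mathcal Z$ and $\|e\|_\infty<d$, then all iterates lie in $\mathcal Z$ and*
$$
\mathcal V(z(k))\le\max\big\{\beta(\mathcal V(z(0)),\eta_{\min}k),\ \gamma(\|e\|_\infty)\big\}. \tag{3}
$$

**Proof.** Consider one step from $z\in\mathcal Z$, with step size $\eta$ and error $e$, where $\|e\|<d$. Put $g=\nabla\mathcal J(z)$, $v=g+e$ and $z_s=z-sv$. We claim that $z_\eta\in\mathcal Z$ and
$$
\mathcal V(z_\eta)\le\max\big\{\mathcal V(z)-\eta\,\sigma(\mathcal V(z)),\ \gamma(\|e\|)\big\}. \tag{4}
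$$

Given a level $h\ge\mathcal J(z)$, let $\tau$ be the largest number in $[0,\eta]$ such that the segment from $z$ to $z_\tau$ lies in the closed set $\mathcal Z(h)$. If $\mathcal J(z_\tau)<h$, then $z_\tau$ is an interior point of $\mathcal Z(h)$, which forces $\tau=\eta$.

*Case 1: $\|g\|\le2\|e\|$.* Here $\alpha(\mathcal V(z))\le2\|e\|<\alpha(h_0-\mathcal J^*)$, so we may take $h=h_0$. Since $\|v\|\le3\|e\|$, the $\mathcal K$-PL condition at $z_\tau$ gives
$$
\alpha(\mathcal V(z_\tau))\le\|\nabla\mathcal J(z_\tau)\|\le\|g\|+L(h_0)\tau\|v\|\le C\|e\|.
$$
Thus $\mathcal V(z_\tau)\le\gamma(\|e\|)<h_0-\mathcal J^*$. Hence $\tau=\eta$, and (4) holds.

*Case 2: $\|g\|>2\|e\|$.* Take $h=\mathcal J(z)$. Since $\langle g,v\rangle>0$, the objective initially decreases along the segment, so $\tau>0$. By (1) and $\tau L(h)\le1$,
$$
\mathcal V(z_\tau)-\mathcal V(z)\le-\tau\langle g,v\rangle+\tfrac\tau2\|v\|^2=\tfrac\tau2\big(\|e\|^2-\|g\|^2\big)\le-\tfrac38\tau\|g\|^2<0 .
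$$
Hence $\tau=\eta$, and the $\mathcal K$-PL condition at $z$ gives (4).

By induction, all iterates lie in $\mathcal Z$. Lemma 3.1, with $b=\gamma(\|e\|_\infty)$ and $t_k\ge\eta_{\min}k$, turns (4) into (3). $\square$

The rest of this section discusses the hypotheses and records some consequences.

**Remark 4.1.** The bound $\eta_{\max}$ does not narrow the theorem of [1]. If $L$ is nondecreasing, one can take $\eta_{\max}=1/L(\mathcal J^*)$. For general $L$, the steps taken outside $\mathcal Z(h_0)$ are bounded, because there $L(\mathcal J(z))$ is at least the best Lipschitz constant on $\mathcal Z(h_0)$, which is positive. The framework of [1, Section 3] requires a continuous update map. This makes $\eta$ a continuous function of the state, so it is also bounded on the compact set $\mathcal Z(h_0)$.

Even for a discontinuous rule $\eta(z)$, boundedness is necessary for the conclusion. Under small-disturbance ISS, two fixed small errors $\pm e\ne0$ send every $z\in\mathcal Z(h_0)$ into one compact set, and the two images are $2\eta(z)\|e\|$ apart. For a preassigned sequence $\eta(k)$, the same argument applies to trajectories that rest at $z^*$ until time $k$.

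**Remark 4.2.** The proof of (3) uses coercivity only to know that the sublevel sets are closed in $\mathbb R^n$. The assumption in [1] that $\mathcal Z$ is homeomorphic to $\mathbb R^n$ is not used. Under the classical PL condition $\alpha(r)=c\sqrt r$, iterating (4) replaces the first term in (3) by $\exp(-\tfrac38c^2\eta_{\min}k)\,\mathcal V(z(0))$.

If $\mathcal Z\ne\mathbb R^n$, one large error can push the state out of $\mathcal Z$, so $d$ must be finite. On the whole space we recover the disturbance range stated in [1], together with [1, Corollary 4.1].

**Corollary 4.1.** *If $\mathcal Z=\mathbb R^n$ in Theorem 4.1, then (3) holds with $d=\frac12\sup\alpha$ and a suitable $\gamma\in\mathcal K_{[0,d)}$. In particular, (2) is ISS if $\alpha\in\mathcal K_\infty$.*

**Proof.** Only Case 1 involves $d$ and $\gamma$. For $r<d$, the points within distance $3\eta_{\max}r$ of $\{\mathcal V\le\alpha^{-1}(2r)\}$ form a compact set. The maximum of $\|\nabla\mathcal J\|$ on this set is nondecreasing in $r$, so it has a continuous nondecreasing majorant $M(r)$. In Case 1, the mean value theorem gives $\mathcal V(z_\eta)\le\gamma(\|e\|)$ with $\gamma(r)=\alpha^{-1}(2r)+3\eta_{\max}rM(r)$. $\square$

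When $L$ is unbounded, no single $\eta_{\min}$ is compatible with every initial state. Since (4) does not involve $\eta_{\min}$, the lower bound on the steps can be relaxed.

**Corollary 4.2.** *Let $\mathcal J$ be a proper objective function with $L$ nondecreasing, and let $0<\theta\le1$. If*
$$
\theta/L(\mathcal J(z(k)))\le\eta(k)\le1/L(\mathcal J(z(k))),
$$
*then (2) is small-disturbance ISS, with $d$ and $\gamma$ as in Theorem 4.1.*

**Proof.** Let $r=\mathcal V(z(0))$. By (4), $\mathcal J(z(k))\le h_0+r$ for all $k$. Hence $t_k\ge k/\ell(r)$, where $\ell(r)=1+\theta^{-1}\int_r^{r+1}L(h_0+s)\,\mathrm ds$ is continuous and nondecreasing. Since $\ell\ge1$, the definition of $\beta$ gives $\beta(r,k/\ell(r))\le\beta(r\ell(r),k)$. The right side is of class $\mathcal{KL}$, and Lemma 3.1 finishes the proof. $\square$

The next example shows that the gain must depend on $\eta_{\max}$.

**Example 4.1.** Let $\mathcal J(z)=\frac12\big(z^2-\log(1+z^2)\big)$ on $\mathbb R$. Both $\mathcal J$ and $|\mathcal J'|=|z|^3/(1+z^2)$ are $\mathcal K_\infty$-functions of $|z|$, and $0\le\mathcal J''(z)\le\min\{3z^2,2\}$. So $\mathcal J$ is proper, and for any $\eta_{\max}\ge\frac12$ we may take
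$$
L(\mathcal J(z))=\max\big\{1/\eta_{\max},\,\min\{3z^2,2\}\big\},\qquad \eta(k)=1/L(\mathcal J(z(k))).
$$
Without errors the iterates tend to $0$, near which $\eta=\eta_{\max}$. Errors of size $\varepsilon>0$, separated by long enough pauses, therefore give $\limsup_k|z(k)|\ge\eta_{\max}\varepsilon$. The set $\{\mathcal V\le\alpha^{-1}(2\varepsilon)\}$, mentioned in the discussion after [1, Theorem 4.1], is reached in finite time by Case 2. For large $\eta_{\max}$, however, the iterates need not converge to it.

## 5 Application to LQR Problem

Let $(A,B)$ be stabilizable and let $Q,R$ be positive definite. On the open set $\mathcal G=\{K:A-BK\text{ is Hurwitz}\}$, the LQR cost is $\mathcal J(K)=\operatorname{Tr}P_K$, where
$$
(A-BK)^\top P_K+P_K(A-BK)+Q+K^\top RK=0 .
$$
This cost is smooth and has a unique minimizer $K^*$. With the Frobenius norm on matrices, the following facts are known. They are used only in this section.

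- The gap $\mathcal V=\mathcal J-\mathcal J(K^*)$ is a size function for $(\mathcal G,K^*)$ [10, Lemma 3.3].
- The gradient is Lipschitz on each sublevel set [9, Theorem 3.15]. We choose the constants $L(h)$ positive and nondecreasing.
- There are $b_1,b_2>0$ such that $\|\nabla\mathcal J(K)\|_F\ge\mathcal V(K)/(b_1\mathcal V(K)+b_2)$ on $\mathcal G$ [2, Lemma 5.7].

**Theorem 5.1.** *With step sizes as in Theorem 4.1 or Corollary 4.2, the iteration*
$$
K(k+1)=K(k)-\eta(k)\big(\nabla\mathcal J(K(k))+W(k)\big)
$$
*is small-disturbance ISS with respect to $W$. Its gain on $[0,d)$ is $\gamma(r)=b_2Cr/(1-b_1Cr)$, with $C$ and $d$ as in Theorem 4.1.*

**Proof.** The three facts say that $\mathcal J$ is proper with $\alpha(r)=r/(b_1r+b_2)$, whose inverse is $s\mapsto b_2s/(1-b_1s)$. Apply Theorem 4.1 or Corollary 4.2. $\square$

## 6 Conclusions

Small-disturbance ISS of gradient descent follows from the single inequality (4): each step either lowers the objective by a definite amount or ends at a point whose gap is controlled by the error. Summing this inequality gives an explicit estimate for any admissible choice of step sizes. The converse Lyapunov theorem of [1] and its results on the natural gradient and Gauss–Newton methods are separate statements and are not treated here.
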